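# NONLINEAR PREDICTOR FEEDBACK FROM GENERIC OUTPUTS UNDER SLOW AND IRREGULAR SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical predictors stabilize nonlinear systems under long delays and slow sampling when the whole state is measured. This paper treats output measurements. The plant is $C^1$ and forward complete, can be steered into every neighborhood of the origin, and has a stabilizable linearization. The input delay is known. The samples are time-stamped, and their gaps and transmission delays have known but arbitrarily large bounds. For almost every output map with at least two components, a hybrid controller based on the Euler scheme achieves global stabilization at an exponential rate under every such schedule, provided that no periodic sampling hides a non-decaying linear mode or a nonzero closed orbit. Almost any two sensors therefore suffice for plants with countably many closed orbits and a generic linearization, while one may not. Under an additional condition at infinity, and for almost every output map of any dimension, we give necessary and sufficient conditions for stabilization with robustness to small perturbations. The design constants come from compactness arguments and are not explicit.

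## 1. Introduction

Predictor feedback compensates input delays of any length in forward complete, stabilizable systems [13], but it needs the solution map of the plant. Karafyllis and Krstic [10] replaced this map by the explicit Euler scheme. Their controller works for every sampling schedule with gaps below a given bound, however large the bound is. It measures the whole state, and [10] closes with the problem of using delayed measurements of an output.

The available answers restrict both the plant and the sampling. They cover globally Lipschitz strict-feedback systems [11], systems with a compact absorbing set [12], and systems with a robust exponential observer [2], and they require sufficiently frequent samples. Recent work on learned predictors [5] uses samples of the state. For general observable plants without delay, Shim and Teel [18] obtained semiglobal practical stabilization, with the sampling chosen by the designer.

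Slow sampling meets a real obstruction: an oscillating scalar output may be sampled only at its zeros. With two generic outputs, we show that this obstruction is confined to the linearization and to the closed orbits of the plant. No growth condition, normal form, analyticity or observer is assumed.

Consider the system

$$\dot x(t)=f(x(t),u(t-\tau))+d(t),\qquad y_i=h(x(T_i))+e_i, \tag{1.1}$$

where $f\in C^1(\Re^n\times\Re^m;\Re^n)$, $h\in C^1(\Re^n;\Re^p)$, $f(0,0)=0$ and $h(0)=0$. The times $0=T_0<T_1<\dots$ form an *$r$-schedule*, meaning that $T_i\to\infty$ and $T_{i+1}-T_i\le r$. The controller neither chooses the schedule nor knows it in advance. It receives $(T_i,y_i)$ at some time in $[T_i,T_i+\sigma]$. The initial data are $x(0)=x_0$ and a bounded measurable input $u_0$ on $[-\tau,0)$. We write

$$s_0=|x_0|+\|u_0\|,\qquad \nu=\max(\|d\|,\|e\|),$$

where $\|\cdot\|$ is the supremum norm. The delay-free system is

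$$\dot x=f(x,v),\qquad y=h(x), \tag{1.2}$$

and $(A,B,C)$ is its linearization at zero. A solution with $v=0$ is *unforced*. A *closed orbit* is an unforced equilibrium or periodic orbit.

To define "almost every output", fix any $h_0\in C^1(\Re^n;\Re^p)$ with $h_0(0)=0$ and any $C^1$ function $\rho$ with $\rho(x)>0$ for $x\ne0$. Set

$$h_\theta=h_0+\rho P_\theta, \tag{1.3}$$

where $\theta$ is the coefficient vector of a polynomial map $P_\theta:\Re^n\to\Re^p$ of degree at most $9n+3$ with $P_\theta(0)=0$. "Almost every" refers to Lebesgue measure in $\theta$. The plant $f$ is never perturbed.

We call a controller *numerical* if its input is piecewise constant and each value is obtained from the samples by finitely many evaluations of $f$ and $h$, arithmetic operations and comparisons. It may use design data, such as step sizes, grids and lists of inputs, that are indexed by integers and depend only on $f,h,\tau,\sigma,r$.

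We use the following assumptions.

**(A1)** *System (1.2) is forward complete.*

**(A2)** *Every state of (1.2) can be steered into every neighborhood of zero, and $(A,B)$ is stabilizable.*

**(A3)** *The discrete-time pair $(e^{AT},C)$ is detectable for every $T>0$.*

**(A4)** *The map $h$ does not vanish at any nonzero point of a closed orbit.*

The hypotheses of Theorem 1.1 in [10] imply (A1) and (A2).

**Theorem 1.1:** *Let $p\ge2$ and assume (A1), (A2). For almost every $\theta$ the following is true. If $h=h_\theta$ satisfies (A3), (A4), then for all $\tau,\sigma\ge0$ and $r>0$ there are a numerical controller, a constant $\omega>0$ and a non-decreasing function $Q:\Re_+\to[1,\infty)$ such that, for every $r$-schedule and all initial data, the closed-loop solution with $\nu=0$ satisfies*

$$|x(t)|+\sup_{t-\tau\le s\le t}|u(s)|\le Q(s_0)\,s_0\,e^{-\omega t},\qquad t\ge0. \tag{1.4}$$

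For typical plants, (A3) and (A4) also hold for almost every output. Define

$$p^*=\max\{\dim\ker(e^{AT}-\lambda I):\ T>0,\ |\lambda|\ge1\}.$$

**Corollary 1.2:** *Assume (A1), (A2), and suppose that there are at most countably many closed orbits. If $\rho(0)>0$ and $p\ge\max(2,p^*)$, then the conclusion of Theorem 1.1 holds for almost every $\theta$.*

Kupka–Smale vector fields, which are generic [14], have countably many closed orbits. Moreover, $p^*\le2$ unless three eigenvalues of $A$, counted with multiplicity, have the same non-negative real part. For such typical plants, almost any two sensors can replace the state measurement of [10], whatever the dimension, the delays and the bound $r$. Example 4.1 shows that both results are false for $p=1$, even with arbitrarily fast sampling.

Our second result concerns the robust estimate

$$|x(t)|+\sup_{t-\tau\le s\le t}|u(s)|\le Q(s_0)\left(s_0e^{-\omega t}+\nu\right),\quad t\ge0,\quad\text{whenever } \nu Q(s_0)\le1. \tag{1.5}$$

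A solution of (1.2) is *$(\eta,r)$-quiet* on an interval if $|v|\le\eta$ there and every closed subinterval of length $r$ contains a time at which $|h(x)|\le\eta$.

**(A4′)** *Every unforced solution whose output vanishes on an $r$-schedule, for some $r>0$, tends to zero.*

**(A5)** *For every $r>0$ there are $\eta,R>0$ and a non-decreasing function $T:\Re_+\to\Re_+$ such that every solution that is $(\eta,r)$-quiet on $[0,T(|x(0)|)]$ satisfies $|x|\le R$ somewhere in this interval.*

Assumption (A5) holds if $\liminf_{|x|\to\infty}|h(x)|>0$. It holds for every $h$ if, for small inputs, the plant has a compact absorbing set in the sense of [12].

**Theorem 1.3:** *Let $p\ge1$ and assume (A1). For almost every $\theta$, if $h=h_\theta$ satisfies (A5), then the following are equivalent:*

*(a) For all $\tau,\sigma\ge0$ and $r>0$, a numerical controller achieves (1.5), with some $Q$ and $\omega>0$, for all $r$-schedules.*

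*(b) For $\tau=\sigma=0$ and every $r>0$, some causal controller does so.*

*(c) Assumptions (A2), (A3), (A4′) hold.*

*If $p\ge2$, they are also equivalent to each of the following:*

*(d) For $\tau=\sigma=0$ and every $T>0$, some causal controller achieves (1.5) for the single schedule $T_i=iT$.*

*(e) Assumptions (A2), (A3), (A4) hold.*

Example 4.2 shows that (A5) cannot be omitted. The theorem also determines, to within one, the number of sensors that a plant needs.

**Corollary 1.4:** *For every plant satisfying (A1), (A2), the least dimension of a $C^1$ output with property (a) is $p^*$ or $p^*+1$.*

The proofs rest on an observability theorem (Theorem 2.1). Under one probing input, which does not depend on the plant, finitely many samples of two generic outputs determine the state in a given compact set, for all $r$-schedules at once. One generic output leaves at most two candidates.

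The theorems of Aeyels [1], Takens [22] and Sauer, Yorke and Casdagli [17] fix the sampling times before choosing the output. Later versions allow state-dependent [8] or typical random [20] sampling. Our dimension count is akin to that for systems with more outputs than inputs [3,7], with the sampling gap in the role of a scalar input. Those results perturb the dynamics. Here the plant is fixed and may have continua of closed orbits, from which the probing input must dislodge the state.

Several other ideas are borrowed. Polynomial perturbations and the measure argument come from [17], and universal inputs from [21]. Alternating observation and steering appears in [9,18,19], and switching after a failed test in [6,15].

Section 2 contains the observability theorem. Section 3 proves Theorems 1.1 and 1.3. Section 4 gives the corollaries and the examples, and Section 5 discusses what remains open. All lemmas are proved in the Appendix.

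*Notation.*

* $\mathbb B_R$ is the closed Euclidean ball of radius $R$ about zero, and $\varphi(t,\xi,v)$ is the solution of (1.2) with $x(0)=\xi$.
* The *windows* are $I_l=[(l-1)r,lr]$, $l\ge1$. The product $\mathcal T=\prod_l I_l$ is compact, and its elements are written $\mathbf t=(t_l)$.
* A *step input* is piecewise constant, with finitely many pieces in bounded intervals. A *word* is a step input of positive integer length with rational values and rational switching times.
* The plant is *degenerate* if $f(0,v)=0$ for all $v$. We set $K_R=\{1/R\le|\xi|\le R\}$ if it is degenerate, and $K_R=\mathbb B_R$ otherwise.

## 2. Observability under All Sampling Schedules

Assumption (A1) has three standard consequences. The first is in [4], the second follows by Gronwall's lemma, and the third follows from Lemma 2.5 of [10].

**(F1)** There is a non-decreasing sequence of integers $a(j)$ with $|\varphi(t,\xi,v)|\le a(j)$ whenever $t,|\xi|,\|v\|\le j$.

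**(F2)** On this range, $\varphi$ is Lipschitz in $(t,\xi)$, injective in $\xi$, and uniformly continuous in $v$ for the $L^1$ norm. A small additive disturbance $d$ changes the solution by $O(\|d\|)$, uniformly.

**(F3)** On this range, the Euler scheme $z_{i+1}=z_i+\int_{i\Delta}^{(i+1)\Delta}f(z_i,v(s))\,ds$ converges uniformly as $\Delta\to0$. For step inputs the integrals are finite sums.

There are countably many words. Let $w$ be the step input on $\Re_+$ obtained by concatenating all of them.

**Theorem 2.1:** *Assume (A1), (A2). For almost every $\theta$, the output $h=h_\theta$ has the following property. For all $r>0$ and $R\ge1$ there is an integer $M_R$ such that, for every $\mathbf t\in\mathcal T$, the map*

$$\xi\mapsto H(\xi,\mathbf t)=\big(h(\varphi(t_l,\xi,w))\big)_{l=1}^{M_R} \tag{2.1}$$

*is one-to-one on $K_R$ if $p\ge2$, and at most two-to-one on $K_R$ if $p=1$.*

Put $q=3n+1$. Put $k=1$ if $p\ge2$, and $k=2$ if $p=1$. Let $x^0,\dots,x^k$ be solutions with a common input. A list of times $s_1,\dots,s_q$, not necessarily increasing, is *fresh* if, for each $l$, the points $x^1(s_l),\dots,x^k(s_l)$ lie outside

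$$\{0\}\cup\{x^j(s_i):\ 0\le j\le k,\ i<l\}. \tag{2.2}$$

The proof uses two lemmas.

**Lemma 2.2:** *Assume (A1). For almost every $\theta$ the following holds. If the input is $w$, or a word extended by zero, then no $k+1$ distinct solutions have equal outputs $h_\theta$ at each of $q$ fresh times.*

**Lemma 2.3:** *Assume (A1), (A2). Let $G>0$ and let $\mathcal C$ be a finite union of closed orbits, with $0\notin\mathcal C$ if the plant is degenerate. There is a word such that, for any two solutions driven by it, there is an interval of length $G$ on which the word vanishes and both solutions lie outside $\mathcal C$.*

**Proof of Theorem 2.1:** Take $\theta$ as in Lemma 2.2. Let $\mathbf t\in\mathcal T$ and let $x^0,\dots,x^k$ be solutions driven by $w$ from points of $K_R$, not necessarily distinct. We select $q$ fresh times among the $t_l$, one at a time.

Let $S$ be the finite set (2.2) given by the times already selected. Let $\mathcal C$ be the union of the closed orbits meeting $S$. In the degenerate case we omit the origin, which the solutions never visit.

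Apply Lemma 2.3 with $G=(4|S|+2)r$. Its word occurs in $w$, so there is an interval of length $G$ on which $x^1,\dots,x^k$ are unforced and outside $\mathcal C$. There each of them visits each point of $S$ at most once, since a second visit would put it on a closed orbit through $S$. The interval contains $2|S|+1$ disjoint windows. Hence, at the time $t_l$ of one of these windows, all of $x^1,\dots,x^k$ are outside $S$. We select this time.

For a given list of indices $l$, freshness is an open condition on the compact space $K_R^{k+1}\times\mathcal T$. The indices can therefore be bounded by a single $M_R$. By Lemma 2.2, no $k+1$ distinct points of $K_R$ have the same image under (2.1). ◁

**Corollary 2.4:** *Let $p\ge2$, let $\theta$ be as in Lemma 2.2, and assume (A1), (A4). An unforced solution whose output vanishes at $q$ distinct times is identically zero. In particular, (A4′) holds.*

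**Proof:** By (A4), a nonzero such solution $x^1$ does not lie on a closed orbit. It is therefore injective and never zero. With $x^0\equiv0$ the $q$ times are fresh, contrary to Lemma 2.2. ◁

## 3. Proofs of Theorems 1.1 and 1.3

Fix $\theta$ as in Lemma 2.2. We treat two cases together.

* *Case I:* the hypotheses of Theorem 1.1 hold and $\nu=0$.
* *Case II:* (A1), (A5) and statement (c) of Theorem 1.3 hold.

The first two steps establish (1.5) in both cases. In Case I this is (1.4).

### First Step: The controller

We may enlarge $r$ to an integer. Fix an integer $D\ge\max(1,\tau+\sigma)$ and write $v(t)=u(t-\tau)$. For $t\ge\tau$, the controller can make $v(t)$ depend on all samples with stamps up to $t-D$. We set $v=0$ on $[\tau,D)$. Every closed interval of length $r$ contains a sampling time, and *the sample* of the interval is the earliest one in it.

The controller repeats a local procedure until an alarm is raised. It then performs a global recovery and starts again.

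**Lemma 3.1 (cycle):** *There are an integer $M\ge1$, constants $c\ge1$, $\delta_1\in(0,1)$, and a numerical procedure of duration $L=Mr+D+1$ with the following properties. Started at $t_0$, it applies $v=0$ on $[t_0,t_0+L-1)$ and reads the vector $y$ of the samples of $t_0+I_1,\dots,t_0+I_M$. On the last unit interval it applies a word, determined by $y$ and the stamps, with $|v|\le c|y|$. If $|x(t_0)|\le\delta_1$ and $\nu\le\delta_1$, then the solution exists throughout the cycle and*

$$|x(t_0+L)|\le\tfrac12|x(t_0)|+c\nu, \tag{3.1}$$

$$|x(t)|+|v(t)|+|y|\le c\,(|x(t_0)|+\nu),\qquad t_0\le t<t_0+L. \tag{3.2}$$

*If in addition $\nu=0$, then*

$$|x(t)|\ge|x(t_0)|/c,\qquad t_0\le t\le t_0+r. \tag{3.3}$$

**Lemma 3.2:** *In Case II, for all $\delta,r'>0$ there is $\eta>0$ with the following property. For every $R>0$ there is $T$ such that every solution of (1.2) that starts in $\mathbb B_R$ and is $(\eta,r')$-quiet on $[0,T]$ meets $\mathbb B_\delta$ during $[0,T]$.*

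We now choose an alarm threshold $\varepsilon$. In Case I, take $\varepsilon=1$. In Case II, choose $\delta>0$ so that solutions of (1.2) from $\mathbb B_\delta$ with $|v|\le\delta$ stay in $\mathbb B_{\delta_1}$ for time $L$. Take $\eta$ from Lemma 3.2 with this $\delta$ and $r'=2L$, and put $\varepsilon=\min(\delta,\eta)/(2c)$. In both cases define

$$\delta_2=\min\left(\frac{\delta_1}{2},\frac{\varepsilon}{2c}\right),\qquad \bar\nu=\frac{\delta_2}{8c}. \tag{3.4}$$

**Lemma 3.3 (recovery):** *For every integer $R\ge1$ there are $\nu_R>0$ and a numerical procedure whose duration and input are bounded in terms of $R$, whatever the samples are. If it starts with $x\in K_R$, and if $d=0$ and $\|e\|\le\nu_R$, then it ends with $x\in\mathbb B_{\delta_2/2}$.*

In Case I a large state may produce small outputs for ever, so a threshold cannot detect it. The next lemma provides a second test.

**Lemma 3.4:** *In Case I there is an integer $\ell_0$ with the following property. Suppose that $\ell_0$ consecutive cycles are executed from time $t_0$. Call $\xi$ consistent if the solution of (1.2) with $x(t_0)=\xi$ and the applied input reproduces all the samples read in these cycles. If $\mathbb B_{\delta_1}$ contains a consistent state, then there is no other consistent state in $\Re^n$.*

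A *phase* is a run of consecutive cycles. The first phase starts at time $D$. After reading the samples of a cycle, the controller applies two rules.

**Rule 1.** Raise an alarm if $|y|>\varepsilon$.

**Rule 2 (Case I only).** In cycle number $\ell_0+i$ of the phase, $i\ge1$, consider the disjoint compact sets

$$X_1=\mathbb B_{\delta_2},\quad Y_1=\{\delta_1\le|\xi|\le1\};\qquad X_i=\mathbb B_{\delta_1},\quad Y_i=\{1\le|\xi|\le i\}\quad(i\ge2).$$

Let $J(\xi)$ be the distance between the samples of the first $\ell_0$ cycles and those generated from $\xi$ by the applied input. For $j=1,2,\dots$ compute $\min_{X_i}J$ and $\min_{Y_i}J$ to within $2^{-j}$, using a grid and the Euler scheme. Stop when a computed value exceeds $2^{-j}$, and raise an alarm if the value for $X_i$ does.

By Lemma 3.4 one of the two minima is positive, so the computation stops. The state at the start of the phase is consistent. Hence the $i$-th test raises an alarm if this state is in $Y_i$, and raises none if it is in $X_i$.

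After an alarm, the controller applies $v=0$ for the last unit of the cycle, performs a recovery, and starts a new phase. It remains to select the radius of the recovery.

Choose non-decreasing integers $R(j)$ with the following property:

$$\begin{gathered}\text{if } t,|\xi|,\|v\|\le j \text{ and } |\varphi(t',\xi,v)|\ge\delta_2\text{ for some }t'\le t,\\ \text{then }\varphi(t,\xi,v)\in K_{R(j)}.\end{gathered} \tag{3.5}$$

The upper bound needed here is (F1). In the degenerate case, $|f(x,v)|\le\Lambda_j|x|$ on the relevant compact set, which gives the lower bound $\delta_2e^{-j\Lambda_j}$.

A recovery starting at time $t_0$ uses the radius $R(\lceil t_0+U\rceil)$, where $U$ is the largest value of $|v|$ generated by the controller so far.

### Second Step: The closed loop

Put $\omega=(\ln2)/L$.

**Claim 1:** *Let $\nu\le\bar\nu$. Suppose that a cycle starts at $t^*$ with $|x(t^*)|\le\delta_2$, and that Rule 2 raises no alarm in the rest of this phase. Then there is no further alarm, and*

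$$|x(t)|+|v(t)|\le2c\,e^{-\omega(t-t^*)}|x(t^*)|+3c^2\nu,\qquad t\ge t^*. \tag{3.6}$$

*In particular, a phase that starts in $\mathbb B_{\delta_2}$ never ends.*

**Proof:** By (3.1), (3.2) and (3.4), we have $|y|\le2c\delta_2\le\varepsilon$, and the next cycle starts in $\mathbb B_{\delta_2}$. Induction gives $|x(t^*+jL)|\le2^{-j}|x(t^*)|+2c\nu$, and (3.2) gives (3.6). The last assertion holds because $\mathbb B_{\delta_2}\subset X_i$ for all $i$. ◁

Call the starting time of a cycle *final* if $|x|\le\delta_2/2$ at that time and no alarm follows.

**Claim 2:** *Let $d=0$ and $\nu\le\bar\nu$. A phase that starts in $\mathbb B_R$ reaches an alarm or a final time within a number of cycles depending only on $R$.*

**Proof:** Choose $j_0$ with $2^{-j_0}\delta_1\le\delta_2/4$. Suppose that a cycle starts in $\mathbb B_{\delta_1}$. By (3.1), as long as there is no alarm, all cycles from $j_0$ cycles later on start in $\mathbb B_{\delta_2/2}$.

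In Case I, a phase starting outside $\mathbb B_{\delta_1}$ starts in some $Y_i$ with $i\le\lceil R\rceil$. It has an alarm by cycle $\ell_0+\lceil R\rceil$. In a phase starting in $\mathbb B_{\delta_1}$, Rule 2 raises no alarm after cycle $\ell_0+1$, and Claim 1 completes the argument.

In Case II, cycles without alarm have $|v|\le c\varepsilon$, and $|h(x)|\le2\varepsilon$ at their samples. The solution is therefore $(\eta,2L)$-quiet. By Lemma 3.2 it meets $\mathbb B_\delta$ within a time depending only on $R$. The next cycle starts in $\mathbb B_{\delta_1}$, and Claim 1 applies $j_0$ cycles later. ◁

**Claim 3:** *For every integer $s\ge1$ there are an integer $k_s\ge s$ and $\mu_s\in(0,\bar\nu]$ such that, if $s_0\le s$, $d=0$ and $\nu\le\mu_s$, then there is a final time $t^*\le k_s$, and $\|v\|\le k_s$.*

**Proof:** We first find integers $j_i\ge s$, depending only on $s$ and $i$, such that the $i$-th phase, if it occurs, starts by time $j_i$ with $|v|\le j_i$ until then. Take $j_1=\max(s,D)$.

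The $i$-th phase starts in $\mathbb B_{a(j_i)}$, and its input is at most $c\varepsilon$. If it ends, Claim 2 bounds its duration. The radius of the following recovery is then bounded in terms of $j_i$, and so are its duration and input. This defines $j_{i+1}$.

Let $\mu_s$ be the minimum of $\bar\nu$ and the numbers $\nu_R$ for the finitely many radii possible in the $s$-th recovery. That recovery, if it occurs, starts at a time $t_0\ge s$. Thus $t_0$, $|x_0|$ and the past values of $|v|$ are at most $\lceil t_0+U\rceil$. By Claim 1 the preceding phase started outside $\mathbb B_{\delta_2}$. By (3.5) and Lemma 3.3, the recovery ends in $\mathbb B_{\delta_2/2}$.

There are therefore at most $s+1$ phases. Claim 2 applied to the last one gives the result. ◁

We next allow $d\ne0$ in Case II. Let $s_0\le s$ and put $\bar x=\varphi(\cdot,x_0,v)$, where $v$ is the actual input. By (F2) there is $\Lambda$, depending on $s$, with the following property. If $\Lambda\nu\le1$, $t\le k_s$ and $|v|\le k_s$ on $[0,t]$, then on $[0,t]$

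$$|x-\bar x|\le\Lambda\nu,\qquad |y_i-h(\bar x(T_i))|\le\Lambda\nu .$$

Assume $\Lambda\nu\le\mu_s$. The samples up to time $t$ are then those of an undisturbed closed loop with measurement errors at most $\mu_s$. They determine $v$ on $[0,t+D]$, so $|v|\le k_s$ there by Claim 3.

By induction, $(\bar x,v)$ is such an undisturbed closed-loop solution on all of $[0,k_s]$. At its final time $t^*$ the actual controller also starts a cycle, and $|x(t^*)|\le\delta_2/2+\mu_s\le\delta_2$. So Claim 1 applies to the actual solution.

In both cases, (F1) and (3.6) now give a constant $c_s$ such that

$$|x(t)|+|v(t)|\le c_se^{-\omega t}+3c^2\nu,\qquad t\ge0, \tag{3.7}$$

whenever $s_0\le s$ and $\nu$ is below a threshold depending on $s$.

Finally, there are $\bar s\in(0,\bar\nu]$ and $c'$ such that $s_0,\nu\le\bar s$ implies $|x|+|v|\le c'(s_0+\nu)\le\delta_2$ on $[0,D]$. Claim 1 with $t^*=D$ then gives

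$$|x(t)|+|v(t)|\le c''(s_0e^{-\omega t}+\nu),\qquad t\ge0,$$

for a constant $c''$. For $s_0\ge\bar s$, use (3.7) and $c_s\le(c_s/\bar s)s_0$. The supremum in (1.5) is that of $|v|$ on $[t,t+\tau]$. Hence (1.5) holds once $Q(s_0)$ dominates twice these constants, and the reciprocals of the thresholds, for all $s\le s_0+1$. This proves Theorem 1.1 and the implication (c)⇒(a).

### Third Step: Necessity

Clearly (a)⇒(b)⇒(d). For $p\ge2$, Corollary 2.4 gives (e)⇒(c). It remains to prove (d)⇒(e) and (b)⇒(A4′). We do so for every $p$ and every $h$.

Taking $s_0=\nu=0$ in (1.5) shows that the controller applies $u=0$ as long as all samples are zero. An unforced solution with zero samples is therefore a closed-loop solution, and it tends to zero. Under (b) this gives (A4′). Under (d) it gives (A4), by taking $T$ to be a period of the closed orbit.

Assume (d). The steering property in (A2) follows from (1.5). Suppose that a nonzero complex row vector $\psi$ satisfies $\psi A=\lambda\psi$ and $\psi B=0$, with $\operatorname{Re}\lambda\ge0$. Choose a real unit vector $\xi$ with $\psi\xi\ne0$. For $x_0=\epsilon\xi$ and $\nu=0$ we have $|x|+|u|=O(\epsilon)$. Hence $\psi x(t)=\epsilon e^{\lambda t}\psi\xi+o(\epsilon)$ for fixed $t$. Letting $\epsilon\to0$ in (1.5) gives $|\psi\xi|\le|\psi|Q(1)e^{-\omega t}$ for all $t$, which is impossible. So (A2) holds.

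If (A3) fails, then $e^{AT}\zeta=\lambda\zeta$ and $C\zeta=0$ for some $T>0$, $|\lambda|\ge1$ and $|\zeta|=1$. Fix an integer $j$. The real or imaginary part $\xi$ of $\zeta$ satisfies $|e^{AjT}\xi|\ge1/2$ and $Ce^{AiT}\xi=0$ for all $i$.

Along the unforced solution from $\epsilon\xi$, the errors $e_i=-h(x(iT))$, $i\le j$, are $o(\epsilon)$. Set $d=0$ and $e_i=0$ for $i>j$. The controller sees zero samples up to time $jT$ and applies $u=0$. Letting $\epsilon\to0$ in (1.5) gives $1/2\le Q(1)e^{-\omega jT}$, which fails for large $j$. This completes the proof of Theorem 1.3. ◁

## 4. The Number of Sensors

Each space $\ker(e^{AT}-\lambda I)$ is a sum of eigenspaces of $A$ whose eigenvalues have a common real part. There are finitely many such spaces. Assumption (A3) says that $C$ is injective on those with $|\lambda|\ge1$. It therefore requires $p\ge p^*$. When $p\ge p^*$, it holds for all $C$ outside a proper algebraic set.

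**Proof of Corollary 1.2:** Since $C=Dh_0(0)+\rho(0)DP_\theta(0)$, assumption (A3) holds for almost every $\theta$. A zero of $h_\theta$ on a given nonzero closed orbit imposes $p\ge2$ independent affine conditions on $\theta$, with at most one free parameter. By the dimension count in the proof of Lemma 2.2, such $\theta$ form a null set. There are countably many orbits, so (A4) holds for almost every $\theta$. ◁

**Proof of Corollary 1.4:** By the third step above, (a) implies (A3) for every $h$. Hence $p\ge p^*$.

Conversely, take a matrix $C_0$ with $p^*$ rows satisfying (A3). Let $h_0(x)=(C_0x,|x|^2)$ and $\rho(x)=|x|^2e^{-|x|^2}$. Then $Dh_\theta(0)=Dh_0(0)$, and for all small $\theta$ the last component of $h_\theta(x)$ is at least $|x|^2/2$. Thus (A3), (A4′) and (A5) hold, and Theorem 1.3 applies to almost every small $\theta$. ◁

**Example 4.1:** Theorem 1.1 fails for $p=1$. Let $x=(\xi,z)\in\Re^2\times\Re$ and $u\in\Re^2$, and let $\xi^\perp=(-\xi_2,\xi_1)$. Consider, with $\tau=\sigma=0$,

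$$\dot\xi=\big(3\tanh(z|\xi|^2)-1\big)\xi+|\xi|^2\xi^\perp+u,\qquad \dot z=-z.$$

The plant is forward complete, and $u=-3\tanh(z|\xi|^2)\xi$ stabilizes it. We have $A=-I$, and the origin is the only closed orbit. So (A1)–(A4) hold for every output.

Take $h_0=\xi_1$ and $\rho=e^{-|x|^2}$. Then $h_\theta-\xi_1$ is bounded for every $\theta$. Along unforced solutions, $\chi=z|\xi|^2$ satisfies $\dot\chi=(6\tanh\chi-3)\chi$. If $\chi(0)\ge1$, then $\chi$ increases and $|\xi|$ grows exponentially.

Given $r>0$, take $z(0)=1$ and $|\xi(0)|$ large, with $h_\theta(x(0))=0$. Since $\xi$ turns with angular speed $|\xi|^2$, the output changes sign in every interval of length $r/2$. Its zeros contain an $r$-schedule. On that schedule a controller satisfying (1.4) applies $u=0$, and the state diverges.

Thus no causal controller achieves (1.4), for any $\theta$ and any $r>0$. With two outputs, almost every $\theta$ works for all $r$.

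**Example 4.2:** Assumption (A5) cannot be removed from Theorem 1.3. Consider

$$\dot x=x\left(\frac{x^2-1}{x^2+1}+u\right),\qquad h_0=0,\quad\rho=e^{-x^2},\quad p=2.$$

Assumptions (A1)–(A4) hold for almost every $\theta$. Suppose that a causal controller achieves (1.5) with $\tau=\sigma=0$. From $x_0=0$ and $d=0$ the state stays at zero, so $y_i=e_i$. It follows that $|u|\le1/2$ as long as all samples have norm at most $1/(2Q(0))$.

Choose $X\ge2$ with $|h_\theta|\le1/(2Q(0))$ on $[X,\infty)$. From $x_0=X$ with $\nu=0$, induction over the sampling intervals gives $|u|\le1/2$ and $\dot x\ge x/10$. This contradicts (1.5).

## 5. Concluding Remarks

For almost every output with at least two components satisfying (A3) and (A4), the stabilization theorem of [10] remains true without measurement of the state. No restriction on the size of the delays or of the sampling gaps is needed. Under (A5) these conditions are exactly those for robust stabilization. Since the inputs are piecewise constant, no distributed delay has to be approximated.

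These are existence results. Unlike [10], we give no formulae for the design constants, and a recovery searches a grid in the state space. The controller of Theorem 1.3 eventually has a fixed cost per cycle, whereas the cost of Rule 2 grows with time. The theorems also do not certify any particular prescribed output map. Efficient designs for structured plants, exact conditions for a single value of $r$, and samples without time stamps are left open.

## References

[1] D. Aeyels, "Generic observability of differentiable systems", *SIAM J. Control Optim.*, 19, 1981, 595–603.

[2] T. Ahmed-Ali, I. Karafyllis and F. Giri, "Sampled-data observers for delay systems and hyperbolic PDE-ODE loops", arXiv:1907.06691.

[3] S. Ammar and J.-C. Vivalda, "On the genericity of the observability of controlled discrete-time systems", *ESAIM Control Optim. Calc. Var.*, 11, 2005, 161–179.

[4] D. Angeli and E. D. Sontag, "Forward completeness, unboundedness observability, and their Lyapunov characterizations", *Systems Control Lett.*, 38, 1999, 209–217.

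[5] L. Bhan, P. Quawas, M. Krstic and Y. Shi, "Sampling-horizon neural operator predictors for nonlinear control under delayed inputs", arXiv:2603.29119.

[6] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control", *IEEE Trans. Automat. Control*, 31, 1986, 1097–1103.

[7] J.-P. Gauthier and I. Kupka, "Observability for systems with more outputs than inputs and asymptotic observers", *Math. Z.*, 223, 1996, 47–78.

[8] J. P. Huke and D. S. Broomhead, "Embedding theorems for non-uniformly sampled dynamical systems", *Nonlinearity*, 20, 2007, 2205–2244.

[9] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay", *IEEE Trans. Control Syst. Technol.*, 14, 2006, 974–977.

[10] I. Karafyllis and M. Krstic, "Numerical schemes for nonlinear predictor feedback", arXiv:1211.1121.

[11] I. Karafyllis and M. Krstic, "Stabilization of nonlinear delay systems using approximate predictors and high-gain observers", arXiv:1307.8040.

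[12] I. Karafyllis and M. Krstic, "Sampled-data stabilization of nonlinear delay systems with a compact absorbing set", arXiv:1502.00765.

[13] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems", *IEEE Trans. Automat. Control*, 55, 2010, 287–303.

[14] M. M. Peixoto, "On an approximation theorem of Kupka and Smale", *J. Differential Equations*, 3, 1967, 214–227.

[15] C. Prieur and A. R. Teel, "Uniting local and global output feedback controllers", *IEEE Trans. Automat. Control*, 56, 2011, 1636–1649.

[16] J. F. Ritt, "A factorization theory for functions $\sum a_ie^{\alpha_ix}$", *Trans. Amer. Math. Soc.*, 29, 1927, 584–596.

[17] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology", *J. Stat. Phys.*, 65, 1991, 579–616.

[18] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback", *Automatica*, 39, 2003, 441–454.

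[19] E. D. Sontag, "Conditions for abstract nonlinear regulation", *Information and Control*, 51, 1981, 105–127.

[20] J. Stark, D. S. Broomhead, M. E. Davies and J. Huke, "Delay embeddings for forced systems. II. Stochastic forcing", *J. Nonlinear Sci.*, 13, 2003, 519–577.

[21] H. J. Sussmann, "Single-input observability of continuous-time systems", *Math. Systems Theory*, 12, 1979, 371–393.

[22] F. Takens, "Detecting strange attractors in turbulence", *Lecture Notes in Math.*, 898, Springer, 1981, 366–381.

## Appendix

**Proof of Lemma 2.2:** There are countably many inputs, so we may fix one. Let $\Omega\subset\Re^{(k+1)n+q}$ consist of the tuples $\pi$ of $k+1$ distinct initial states and $q$ fresh times. Equality of the outputs means

$$h_\theta(x^j(s_l))-h_\theta(x^0(s_l))=0,\qquad1\le j\le k,\quad1\le l\le q. \tag{A.1}$$

These are $kpq$ affine equations in $\theta$, with coefficients locally Lipschitz in $\pi$.

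Their linear part is onto. Indeed, at most $3q=9n+3$ nonzero points occur. By interpolation, $\rho P_\theta$ can take arbitrary values at them. Assign these values for $l=1,\dots,q$ in turn. At stage $l$, assign zero at $x^0(s_l)$ unless it already has a value. The points $x^j(s_l)$, $j\ge1$, are nonzero and new by freshness. They differ from each other and from $x^0(s_l)$ by (F2). Their values are therefore free.

Near any $\pi\in\Omega$, (A.1) thus expresses $kpq$ coordinates of $\theta$ as locally Lipschitz functions of $\pi$ and of the other coordinates. The corresponding $\theta$ lie in a locally Lipschitz image of a subset of a Euclidean space of dimension

$$\dim\theta+(k+1)n+q-kpq\le\dim\theta+3n-q<\dim\theta.$$

This image is a null set, and countably many such neighborhoods cover $\Omega$. ◁

**Proof of Lemma 2.3:** We may assume $\mathcal C\ne\emptyset$. For each closed orbit $\Gamma\subset\mathcal C$ there are $a_\Gamma\in\Gamma$ and a rational vector $v_\Gamma$ such that $f(a_\Gamma,v_\Gamma)$ is not tangent to $\Gamma$. (For an equilibrium this means that it is nonzero.) Otherwise $\Gamma$ would be invariant under step inputs, and hence under all inputs. This contradicts (A2) if $\Gamma\ne\{0\}$, and it is the degenerate case if $\Gamma=\{0\}$.

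There is a relatively open neighborhood $J_\Gamma$ of $a_\Gamma$ in $\Gamma$ such that, for all small $\delta>0$,

$$\varphi(\delta,J_\Gamma,v_\Gamma)\cap\mathcal C=\emptyset. \tag{A.2}$$

Otherwise $f(a_\Gamma,v_\Gamma)$ would be a limit of multiples of chords of $\Gamma$ shrinking to $a_\Gamma$, and so would be tangent.

*One solution.* Choose $\lambda>G+1$ incommensurable with the periods of the periodic orbits in $\mathcal C$. Irrational rotations are minimal. Hence there is $N$ such that every unforced solution on each $\Gamma$ lies in $J_\Gamma$ at one of any $N$ consecutive multiples of $\lambda$. By compactness this property survives a small change of $\lambda$, so we take $\lambda$ rational.

Let $b_\delta$ consist of pulses of width $\delta<1$ at the times $\lambda,2\lambda,\dots$, with $N$ consecutive pulses of value $v_\Gamma$ for each $\Gamma$. Let it be zero elsewhere. Give it an integer length $G'$, independent of $\delta$, ending at least $\lambda$ after the start of the last pulse.

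Call the closed intervals before, between and after the pulses *rests*. They are longer than $G$. On a rest, a solution lies either entirely in $\mathcal C$ or entirely outside it.

For all small $\delta$, every solution driven by $b_\delta$ is outside $\mathcal C$ on some rest. If not, take $\delta_j\to0$ and solutions $x_j$ lying in $\mathcal C$ on all rests. A subsequence converges uniformly to an unforced solution on some $\Gamma$. At the start of some pulse of value $v_\Gamma$, the limit is in $J_\Gamma$. Since $J_\Gamma$ is open in $\mathcal C$, so is $x_j$ for large $j$. By (A.2), $x_j$ is outside $\mathcal C$ on the next rest, a contradiction.

*Two solutions.* Repeat this construction with $G'$ in place of $G$, and fix a small rational width. Call the resulting word $b$. Form $b^\delta$ by writing a copy of $b_\delta$ at the beginning of every rest of $b$.

For all small $\delta$, every solution driven by $b^\delta$ avoids $\mathcal C$ during an entire rest of $b$. If not, take $\delta_j\to0$ and solutions $x_j$ meeting $\mathcal C$ in every rest of $b$. Along a subsequence, the meeting times and points in the first rest converge, say to $s$ and $a\in\mathcal C$. The solution $x$ driven by $b$ with $x(s)=a$ exists backward along a closed orbit, and forward by (A1). The inputs $b^{\delta_j}$ are uniformly bounded and tend to $b$ in $L^1$, so $x_j\to x$ uniformly. Then $x$ meets $\mathcal C$ in every rest of $b$, contrary to the choice of $b$.

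Fix a small rational $\delta$ and consider two solutions driven by the word $b^\delta$. The first avoids $\mathcal C$ throughout some copy of $b_\delta$. The second is outside $\mathcal C$ on some rest of that copy. ◁

**Proof of Lemma 3.1:** The first two parts are auxiliary facts about linear systems, for which no novelty is claimed. The first passes from exponential sums to polynomials in the manner of Ritt [16].

*Part 1. If $\mathbf t\in\mathcal T$ and $Ce^{At_l}\xi=0$ for all $l$, then $e^{At}\xi\to0$.*

Suppose not. The Jordan form gives $\alpha\ge0$ and an integer $j\ge0$ such that, as $t\to\infty$,

$$e^{At}\xi=t^je^{\alpha t}\Big(\sum_{\mathbf m}e^{i(\mathbf m\cdot\beta)t}\zeta_{\mathbf m}+o(1)\Big).$$

Here $\beta\in\Re^{n_0}$, $n_0\ge1$, has rationally independent entries. The index $\mathbf m$ runs over a finite nonempty subset of $\mathbb Z^{n_0}$, and $\zeta_{\mathbf m}$ is an eigenvector of $A$ for $\alpha+i\,\mathbf m\cdot\beta$. By (A3), $C\zeta_{\mathbf m}\ne0$.

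Put $\Psi(z)=\sum z^{\mathbf m}C\zeta_{\mathbf m}$ and $g_t=(e^{i\beta_1t},\dots,e^{i\beta_{n_0}t})$. Then $\Psi(g_{t_l})\to0$. By Kronecker's theorem, every point $z$ of the unit torus is a limit of points $g_s$ with $s\to\infty$. Each interval $[s,s+2r]$ contains some $t_l$. Hence $\Psi(g_tz)=0$ for some $t\in[0,2r]$.

The zero set of $\Psi$ on the torus is real algebraic, and its translates by $g_{-t}$, $0\le t\le2r$, cover the torus. Its dimension is therefore at least $n_0-1$. The torus is totally real, so the zero set of $\Psi$ in $(\mathbb C\setminus\{0\})^{n_0}$ has complex dimension at least $n_0-1$. It thus contains a hypersurface. By the Nullstellensatz, $\Psi=\Phi\Psi_1$, where $\Psi_1$ is a Laurent polynomial map and $\Phi$ is a scalar Laurent polynomial with at least two terms.

Take an edge of the Newton polytope of $\Phi$, with primitive direction $\mathbf e$. Choose a real linear form that is maximized on this polytope exactly along the edge. By avoiding countably many proper subspaces, we can arrange that its only integer zeros are the multiples of $\mathbf e$.

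Let "top" denote the sum of the terms whose exponents maximize this form. Then $\Psi_{\rm top}=\Phi_{\rm top}(\Psi_1)_{\rm top}$. The factor $\Phi_{\rm top}$ has at least two terms, so it vanishes at some $z\in(\mathbb C\setminus\{0\})^{n_0}$. Therefore $C\zeta=0$ for $\zeta=\sum_{\rm top}z^{\mathbf m}\zeta_{\mathbf m}$.

The vector $\zeta$ is nonzero, since the $\zeta_{\mathbf m}$ belong to distinct eigenvalues. The exponents in its sum differ by multiples of $\mathbf e$. So, for $T=2\pi/|\mathbf e\cdot\beta|$, it is an eigenvector of $e^{AT}$ with an eigenvalue of modulus $e^{\alpha T}\ge1$. This contradicts (A3).

*Part 2. There are $K,M_0$ such that, for all $M\ge1$, $\mathbf t\in\mathcal T$ and $\xi$,*

$$|e^{AMr}\xi|\le K\Big(2^{-M/M_0}|\xi|+\max_{l\le M}|Ce^{At_l}\xi|\Big). \tag{A.3}$$

By Part 1, for each unit vector $\xi$ and each $\mathbf t$ there are positive integers $j,K_0$ with

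$$|e^{Ajr}\xi|<\tfrac12+K_0\max_{l\le j}|Ce^{At_l}\xi|.$$

This condition is open. By compactness we can take $j\le M_0$ and a single $K_0$. Apply the homogeneous form of the inequality on successive blocks of windows. At least $M/M_0-1$ blocks fit in $[0,Mr]$, and the remainder has fewer than $M_0$ windows. Summing the geometric series gives (A.3).

*Part 3. The cycle.* Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the controllable subspace of $(A,B)$. Stabilizability gives $\Pi e^{At}\to0$.

The states reached from zero in unit time by step inputs with rational switching times form a dense linear subspace of the controllable subspace, and hence all of it. So there is a matrix step function $F$ with rational switching times such that

$$\int_0^1e^{A(1-s)}BF(s)\,ds=\Pi-I.$$

Take $t_0=0$ and let $t_l$ be the stamps. Put $E(t)=(I+tA/N)^N$, and let $W$ have the block rows $CE(t_l)$, $l\le M$. The cycle computes

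$$z=E(L)\,(W'W+\gamma^2I)^{-1}W'y,\qquad v(L-1+s)=F(s)z,\quad0\le s<1. \tag{A.4}$$

It rounds each value of $v$ to a rational vector, with relative error at most $\kappa\le1$. We now choose $M,\gamma,N,\kappa$.

Consider first the unperturbed linearization, with $E(t)$ replaced by $e^{At}$ and no rounding. Let $\xi=x(0)$ and $\hat\xi=(W'W+\gamma^2I)^{-1}W'W\xi$. The singular value decomposition gives

$$|\hat\xi|\le|\xi|,\qquad|\xi-\hat\xi|\le|\xi|,\qquad|W(\xi-\hat\xi)|\le\gamma|\xi|.$$

Since $x(L)=e^{AL}(\xi-\hat\xi)+\Pi e^{AL}\hat\xi$, inequality (A.3) yields

$$|x(L)|\le\Big(K|e^{A(D+1)}|\,(2^{-M/M_0}+\gamma)+|\Pi e^{AL}|\Big)|\xi|.$$

Choose $M$ large and $\gamma>0$ small, so that the bracket is at most $1/8$. Then choose $N$ so large that $|x(L)|\le|\xi|/4$ with the Euler matrices $E(t)$, uniformly in the stamps.

Now return to (1.1). The bound $|v|\le c|y|$ follows from (A.4). Gronwall's lemma, applied first on $[0,L-1]$ and then on $[L-1,L]$, gives (3.2) and (3.3) for small $|\xi|$ and $\nu$, with constants independent of $\kappa$.

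The remainders $f-Ax-Bv$ and $h-Cx$, and the rounding errors, enter the linear equations as additive terms. Their size is $(o(1)+O(\kappa))(|\xi|+\nu)$ as $|\xi|+\nu\to0$. Hence

$$|x(L)|\le\big(\tfrac14+o(1)+O(\kappa)\big)|\xi|+O(\nu).$$

Taking $\kappa$ and $\delta_1$ small and enlarging $c$ gives (3.1). ◁

**Proof of Lemma 3.2:** Let $\eta_0,R_0$ and $T_*(\cdot)$ be given by (A5) for $r'$. For some integer $j$, every solution from $\mathbb B_{R_0}$ that is $(1/j,r')$-quiet on $[0,j]$ meets $\mathbb B_\delta$ there. Otherwise a limit of counterexamples would be an unforced solution with $|x|\ge\delta$ whose output vanishes in every closed interval of length $r'$. After a shift of time its zeros contain a $2r'$-schedule, contrary to (A4′). Take $\eta=\min(\eta_0,1/j)$ and $T=T_*(R)+j$. ◁

**Proof of Lemma 3.3:** Let $M_R$ and $H$ be as in Theorem 2.1. Put $S=M_Rr+D$, $\Phi(\xi)=\varphi(S,\xi,w)$ and $Z=\Phi(K_R)$. Let $\mathcal P$ be the diagonal of $Z\times Z$ if $p\ge2$, and all of $Z\times Z$ if $p=1$.

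*Plans.* A plan for $(z,z')\in\mathcal P$ is a numerical procedure of bounded duration and input that takes all states near $z$ or $z'$ into $\mathbb B_{\delta_2/2}$, when $d=0$ and $\|e\|$ is small. If $z=z'$, then (A2) and (F2) provide a step input that is a plan.

Let $p=1$, so that we are in Case II. Steer $z$ into $\mathbb B_{\delta_1}$ by a step input. Continue with the input that the cycles would generate for this solution, with a fixed schedule and $\nu=0$. This gives a step input $b$ such that $b(t)\to0$ and $x(t)=\varphi(t,z,b)\to0$. Let $x'=\varphi(\cdot,z',b)$. There are two possibilities.

1. Every closed interval of length $r$ contains a time at which $h(x)=h(x')$. Then $x'$ is eventually $(\eta,r)$-quiet for every $\eta>0$. By Lemma 3.2 it meets $\mathbb B_{\delta_2/4}$ at arbitrarily late times. Stop $b$ when both solutions are in this ball.

2. We have $h(x)\ne h(x')$ throughout a closed interval of length $r$. Apply $b$ until $D$ time units after its end. Compare its sample with sufficiently accurate Euler values of $h(x)$ and $h(x')$ at the stamp. Then apply a step input that steers the solution with the nearer value into $\mathbb B_{\delta_2/4}$.

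By continuity, either procedure is a plan.

By compactness there are finitely many pairs $(z_i,z_i')$ and radii $\eta_i>0$ with two properties. Plan $i$ works within distance $3\eta_i$ of $\{z_i,z_i'\}$. Every pair in $\mathcal P$ is componentwise within $\eta_i$ of $(z_i,z_i')$ for some $i$. Put $\eta_*=\min\eta_i$.

*The procedure.* By Theorem 2.1 and compactness there is $\gamma>0$ with the following property, for all $\mathbf t$. Among any $k+1$ points of $K_R$ whose images under $H(\cdot,\mathbf t)$ lie within $4\gamma$ of one vector, two have images under $\Phi$ within $\eta_*/2$ of each other.

Choose a finite grid in $K_R$ such that replacing a state by the nearest grid point changes $H$ by at most $\gamma$ and $\Phi$ by at most $\eta_*/2$. Choose an Euler step whose errors in $H$ and $\Phi$ obey the same bounds.

The recovery applies $w$ for time $S$ and reads the vector $y$ of the samples of the first $M_R$ windows. It retains the grid points whose Euler outputs are within $3\gamma$ of $y$. Let $\hat X$ be the set of their Euler predictions at time $S$. The recovery executes the first plan $i$ such that all of $\hat X$ is within $2\eta_i$ of $\{z_i,z_i'\}$. If there is none, it executes plan 1. Its duration and input are bounded in terms of $R$.

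*Correctness.* Choose $\nu_R$ small enough for all the plans, and such that $|y-H(\xi,\mathbf t)|\le\gamma$ for the true initial state $\xi\in K_R$. The grid point nearest to $\xi$ is then retained. So $\Phi(\xi)$ is within $\eta_*$ of $\hat X$, and every plan that passes the test succeeds.

It remains to show that some plan passes. Every retained point $g$ has $|H(g,\mathbf t)-y|\le4\gamma$. Among the points $\Phi(g)$, take a maximal subset with mutual distances greater than $\eta_*/2$. It is nonempty and has at most $k$ elements, so it is $\{z,z'\}$ for a pair in $\mathcal P$. All of $\hat X$ is within $\eta_*$ of $\{z,z'\}$, and hence within $2\eta_i$ of $\{z_i,z_i'\}$ for some $i$. ◁

**Proof of Lemma 3.4:** Choose a positive integer $g$ with $2^g>c^2$, and put $\ell_0=6ng+q$. Take $t_0=0$. The input applied during the $\ell_0$ cycles is a word.

Let $x^1$ be a consistent solution starting in $\mathbb B_{\delta_1}$, and suppose that $x^0$ is a different consistent solution. The input was computed from samples that equal the outputs of $x^1$. So (3.1)–(3.3) hold for $x^1$ with $\nu=0$ in every cycle.

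Suppose first that $x^1(6ngL)\ne0$. Consider the first samples of the cycles starting at $0,gL,\dots,6ngL$. By (3.1)–(3.3) and $c2^{-g}<1/c$, the values of $x^1$ at these $6n+1$ times are nonzero and have strictly decreasing norms. Selecting one time adds at most two points to the set (2.2). We can therefore select $3n+1=q$ fresh times among them, contrary to Lemma 2.2.

Suppose now that $x^1(6ngL)=0$. By (3.1) and (3.2), the input and the samples vanish in the last $q$ cycles. Corollary 2.4 gives $x^0(6ngL)=0$. Then $x^0=x^1$ by (F2), again a contradiction. ◁
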